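# Convergence of the Ising effective action up to low-temperature phase coexistence

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective action of the Ising model can be expanded around independent spins. We determine how far this series reaches for finite-range ferromagnets on $\mathbb Z^d$, $d\ge2$, at uniform magnetization $m$ close to $\pm1$. The couplings are translation invariant and positive between nearest neighbours. The radius of convergence is exactly the coupling $\epsilon_*$ at which $|m|$ is the spontaneous magnetization. The series still converges at $\epsilon_*$, and its truncations have local minima that tend to the exact spontaneous magnetization. Their error at order $K$ is at most $\exp(-cK^{1-1/d})$ for all large $K$, and at least $\exp(-c'K^{1-1/d})$ for infinitely many $K$. Up to a relative error $O(1/\epsilon_*)$, both constants are fixed by the probability of large droplets, and for nearest-neighbour couplings both equal $(4d\epsilon_*)^{1/d}$. On the square lattice, for $m$ close to $\pm1$, the radius is $\frac12\operatorname{arsinh}\big((1-m^8)^{-1/4}\big)$.

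## 1 Introduction

A perturbation expansion at fixed source cannot produce spontaneous order, because each of its terms respects the symmetry of the action. The effective action $\Gamma$ avoids this obstacle. It is expanded at a fixed value of the order parameter, and an ordered state appears afterwards as a stationary point.

Kühn and Helias [1] derived Feynman rules for this expansion around an arbitrary solvable theory, with phase transitions and symmetry breaking as a main motivation. For the Ising model their rules generate every order of the series of Vasiliev and Radzhabov [2], Plefka [3], and Georges and Yedidia [4]. The first order is Curie–Weiss theory and the second is the Thouless–Anderson–Palmer approximation. Gaunt and Baker [5] had already used high-temperature series at fixed magnetization to estimate the phase boundary numerically. Here we ask how much the higher orders can achieve. Do the stationary points converge to the ordered state, and how fast?

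Cluster and virial expansions give sufficient conditions for analyticity at weak coupling or at low density of overturned spins [6, 7, 8]. For mean-field spin glasses in zero field, convergence has been studied through the zeros of the partition function [9]. An ordered state, however, lies on the coexistence curve. There the droplet theory of Fisher and Langer [10, 11] predicts an essential singularity in the source. Isakov [12] proved this at low temperature, and Friedli and Pfister [13] extended the proof to general two-phase models. The singularity suggests that the series cannot go beyond coexistence. It does not tell us whether the series gets that far, which depends on all complex couplings of the same or smaller modulus. We know of no earlier determination of the radius at non-zero magnetization for a short-range Ising model in $d\ge2$.

For finite-range ferromagnets at low temperature, we show that the series reaches coexistence, converges there, and diverges beyond it. We also bound its terms from above and, at infinitely many orders, from below. The lower bound applies to the coefficients themselves, so no regrouping of the diagrams within each order can improve on it.

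Sections 2.1 and 2.2 define the model and state the result. Sections 2.3–2.5 decompose the effective action into contributions from droplets of each size. Sections 2.6 and 2.7 derive the two bounds, Section 2.8 treats the stationary points, and Section 2.9 specializes to the square lattice. Three supporting arguments are placed in the Appendix.

## 2 Results

### 2.1 Definition of the model

Consider spins $x_i=\pm1$ on $\mathbb Z^d$, $d\ge2$, with the action
$$S(x)=\frac\epsilon2\,x^{\mathrm T}Jx+j\sum_i x_i .$$
We assume throughout that $J_{ii'}=J(i-i')$ is symmetric, non-negative and of finite range, that $J(0)=0$, and that $J$ is positive between nearest neighbours. Put $D=\sum_iJ(i)$, and let $J_{\min}$ be the smallest positive value of $J$. Two sites are *adjacent* if their coupling is positive. In the *nearest-neighbour model*, $J=1$ between nearest neighbours and $J=0$ otherwise.

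Let $w(j,\epsilon)$ be the thermodynamic limit of the logarithm of the partition function per site. The effective action per site and its expansion are
$$\gamma(m,\epsilon)=\sup_j\,\big(jm-w(j,\epsilon)\big)=\sum_{k\ge0}\gamma_k(m)\,\epsilon^k. \tag{1}$$
By the standard high-temperature cluster expansion, the limit defining $w$ is uniform in a complex neighbourhood of each point $(j,0)$ with real $j$. Hence $\gamma$ is jointly analytic near $(m,0)$ for $|m|<1$. Moreover, $\gamma_k(m)$ is the limit per site, on large tori, of the sum of the diagrams of order $k$ in [1]. The equation of state is $j=\sum_k\gamma_k'(m)\epsilon^k$.

Fix a coupling $\epsilon_*$. Let $\mathbb P$ be the plus state at $\epsilon=\epsilon_*$, $j=0$, and let $m_*=m_*(\epsilon_*)$ be its magnetization. A *droplet* is a connected component of the set of minus spins. Let $p_n$ be the probability under $\mathbb P$ that the origin lies in a droplet of at least $n$ sites.

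We measure the decay of a sequence $(a_k)$ by
$$\omega[a_k]=-\limsup_{k\to\infty}\frac{\ln|a_k|}{k^{\alpha}},\qquad \alpha=1-\frac1d ,$$
and we put $\tau=\omega[p_n]$.

### 2.2 Statement of the main result

**Theorem.** *There are constants $\epsilon_0$ and $C$, depending only on $d$ and $J$, such that the following holds for every $\epsilon_*\ge\epsilon_0$.*

1. *The series $\sum_k\gamma_k(m_*)\epsilon^k$ and $\sum_k\gamma_k'(m_*)\epsilon^k$ have radius of convergence exactly $\epsilon_*$, and converge absolutely for $|\epsilon|=\epsilon_*$. The first sums to $\gamma(m_*,\epsilon)$ for all $\epsilon\in[-\epsilon_*,\epsilon_*]$. The second sums to $0$ at $\epsilon=\epsilon_*$.*

2. *We have $0<\tau<\infty$. Each of the rates $\omega[\gamma_k(m_*)\epsilon_*^k]$ and $\omega[\gamma_k'(m_*)\epsilon_*^k]$ satisfies*
$$\Big(1-\frac C{\epsilon_*}\Big)\frac{\tau}{(2D\epsilon_*)^{\alpha}}\le\omega\le\Big(1+\frac C{\epsilon_*}\Big)\frac{\tau}{(2D\epsilon_*)^{\alpha}}. \tag{2}$$
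*In the nearest-neighbour model, both rates equal $(4d\epsilon_*)^{1/d}\,(1+O(1/\epsilon_*))$.*

3. *For all large $K$, the truncation $\sum_{k\le K}\gamma_k(m)\epsilon_*^k$ has exactly one stationary point $m_K$ with $|m_K-m_*|\le K^{-4}$. It is a local minimum, and*
$$\omega[m_K-m_*]=\omega[\gamma_k'(m_*)\epsilon_*^k].$$

At low temperature $m_*(\epsilon)$ is continuous, increasing, and tends to $1$. Since $\gamma$ is even in $m$, the theorem covers every $m\in(-1,1)$ close enough to $\pm1$. For these and other standard facts about the plus state we refer to [14].

The origin of (2) is as follows. At fixed density, a compact droplet of $n$ sites has weight roughly $e^{-\tau n^\alpha}e^{2Dn(\epsilon-\epsilon_*)}$. At $\epsilon=\epsilon_*$, the power series of the second factor is concentrated near the order $k=2D\epsilon_*n$. The proof makes this correspondence between orders and droplet sizes rigorous.

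### 2.3 Gas of droplets

We use the abbreviations
$$B=2\epsilon_*,\quad \zeta=2(\epsilon-\epsilon_*),\quad u=2j+D\zeta,\quad \rho=\frac{1-m}2,\quad z=e^{-DB},\quad \kappa=e^{-J_{\min}B},$$
and $\rho_*=(1-m_*)/2$. Note that $z\le\kappa$.

The constants $c$, $C$ and those in $O(\cdot)$ depend only on $d$ and $J$. The constants $c_B$, $C_B$ and $N_0$ may also depend on $B$. We first take $B$ large, so that $\kappa B$ is small, and then take $N_0$ large.

For a finite set $A$ put
$$|\partial A|=\sum_{i\in A,\,i'\notin A}J_{ii'},\qquad e(A)=\sum_{i,i'\in A}J_{ii'}=D|A|-|\partial A| .$$
A connected set $X$ of $n\ge2$ sites satisfies $J_{\min}n\le e(X)\le Dn$. We write $\bar X$ for $X$ together with all adjacent sites.

Let $A$ be the set of minus spins in a finite volume $\Lambda$ with plus boundary condition. Relative to the all-plus configuration, its weight is
$$\exp\big(-2j|A|-2\epsilon|\partial A|\big)=\exp\big(-B|\partial A|-u|A|+\zeta e(A)\big). \tag{3}$$
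Let $\Xi(\Lambda)$ be the sum of these weights. Put $\Pi_\Lambda=|\Lambda|^{-1}\ln\Xi(\Lambda)$, and let $\Pi$ be its limit along cubes. Then $w=D\epsilon/2+j+\Pi$, so
$$\gamma(m_*,\epsilon)=-\frac{D\epsilon}2+D\rho_*\zeta+G(\zeta),\qquad G(\zeta)=\sup_u\big(-u\rho_*-\Pi(u,\zeta)\big). \tag{4}$$

The disc $|\epsilon|\le\epsilon_*$ becomes $|\zeta+B|\le B$. Write $[h]_k$ for the coefficient of $(1+\zeta/B)^k=(\epsilon/\epsilon_*)^k$ in a function $h$. If $u(\zeta)$ is the maximizer in (4), then
$$\gamma_k(m_*)\epsilon_*^k=[G]_k,\qquad \gamma_k'(m_*)\epsilon_*^k=\tfrac12[u]_k\qquad(k\ge2). \tag{5}$$

We need the following Peierls estimates, proved in Appendix 4.1.

**Lemma 1.**

- (a) *$p_1\le2z$ and $\sum_{n\ge2}n^3p_n\le\kappa z$.*
- (b) *$0<\tau<\infty$. In the nearest-neighbour model, $\tau=2dB+O(1)$.*
- (c) *There is $C_1=C_1(d,J)$ with the following property. Call $X$ compact if $|\partial X|<C_1|X|/B$. The sum of $e^{-B|\partial X|}$ over connected, non-compact sets $X\ni0$ of size $n$ is at most $e^{-n}$.*

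We now switch on the droplets in order of size. For real $v\ge1$, multiply (3) by the factor
$$\theta_v(n)=\min\big(1,\max(0,v-n+1)\big)$$
for each droplet of $n$ sites. This defines $\Xi_v(\Lambda)$ and $\Pi_{\Lambda,v}$. Let $\mathbb P_{\Lambda,v}$ and $\mathbb P_\Lambda$ be the probability measures at $u=\zeta=0$, with and without the cut-off.

The product of the cut-off factors is non-increasing in $A$. Indeed, when $A$ grows, a droplet of size $\lceil v\rceil$ either stays unchanged or becomes forbidden. The FKG inequality and monotonicity in the volume [14] therefore give
$$\mathbb P_{\Lambda,v}(E)\le\mathbb P_\Lambda(E)\le\mathbb P(E) \tag{6}$$
for every local event $E$ that is increasing in $A$. For decreasing events the inequalities are reversed.

### 2.4 Recursion for the partition function

Fix $\lambda=(1+\alpha)/2$, so that $\alpha<\lambda<1$. For integers $N\ge N_0$ define
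$$\delta_N=\frac{\lambda\tau}{D}N^{\alpha-1}<1,\qquad s=\Big(1+\frac1B\Big)\delta_N-\operatorname{Re}\zeta,$$
and the domains
$$\mathcal D_N=\Big\{\zeta:\ -3B<\operatorname{Re}\zeta<\delta_N-\frac{(\operatorname{Im}\zeta)^2}{8B}\Big\},$$
$$\Omega_N=\Big\{(u,\zeta):\ \zeta\in\mathcal D_N,\ |u|<1,\ |\operatorname{Re}u|+(\operatorname{Im}u)^2<\frac{J_{\min}s}4\Big\}.$$
These domains are convex, invariant under complex conjugation, and decreasing in $N$. They contain the origin, and $\mathcal D_N$ contains the disc $|\zeta+B|<B+\delta_N$. On $\mathcal D_N$ we have
$$s\ge\delta_N/B,\qquad |\operatorname{Re}\zeta|+(\operatorname{Im}\zeta)^2\le9Bs .$$

Suppose that $\varphi$ is holomorphic on $\Omega_N$, real at real points, and zero at the origin. Suppose also that its first and second partial derivatives are bounded by $M$. Taylor expansion at $(\operatorname{Re}u,\operatorname{Re}\zeta)$ gives
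$$
\begin{aligned}
|\operatorname{Re}\varphi|&\le M\big(|\operatorname{Re}u|+|\operatorname{Re}\zeta|+(\operatorname{Im}u)^2+(\operatorname{Im}\zeta)^2\big)\le CBMs,\\
|\operatorname{Im}\varphi|&\le M\big(|\operatorname{Im}u|+|\operatorname{Im}\zeta|\big).
\end{aligned} \tag{7}
$$
The imaginary parts enter the first line only quadratically. This is what allows us to cover the whole disc.

**Lemma 2.** *Let $N\ge N_0$ and $1\le v\le N$. For every finite $\Lambda$, the function $\Xi_v(\Lambda)$ has no zero in $\Omega_N$. For $i\in\Lambda$,*
$$\ell_{\Lambda,i}:=\ln\frac{\Xi_v(\Lambda)}{\Xi_v(\Lambda\setminus i)}=ze^{-u}+O(\kappa z)\quad\text{on }\Omega_N. \tag{8}$$
*The partial derivatives of the error term up to order three are also $O(\kappa z)$.*

*Proof.* We use induction on $|\Lambda|$, in the manner of Dobrushin [15]. From smaller volumes we need only that the functions $\ell$ and their first three derivatives are bounded by $4z$. This follows from (8) for large $B$, so the constant in (8) does not grow during the induction.

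Decompose according to the droplet $X$ that contains $i$:
$$\frac{\Xi_v(\Lambda)}{\Xi_v(\Lambda\setminus i)}=1+\sum_{X\ni i}\theta_v(|X|)\,e^{-B|\partial X|-u|X|+\zeta e(X)}\,\frac{\Xi_v(\Lambda\setminus\bar X)}{\Xi_v(\Lambda\setminus i)}=1+\sum_{X\ni i}\pi_Xe^{g_X}. \tag{9}$$
Here $\pi_X$ is the value of the term at the origin. Removing the sites of $\bar X$ one at a time shows that
$$g_X(u,\zeta)=-u|X|+\zeta e(X)-\sum\big(\ell(u,\zeta)-\ell(0,0)\big). \tag{10}$$
The sum has at most $C|X|$ terms, each belonging to a smaller volume.

The term $X=\{i\}$ in (9) equals $ze^{-u}+O(z^2)$, together with three derivatives. For $|X|=n\ge2$, equation (7) gives
$$\operatorname{Re}g_X\le\frac{J_{\min}ns}4+e(X)\Big(\big(1+\tfrac1B\big)\delta_N-s\Big)+CBzns\le\Big(1+\frac1B\Big)D\delta_Nn. \tag{11}$$

The sum of $\pi_X$ over $|X|=n$ is the probability under $\mathbb P_{\Lambda,v}$ that $i$ lies in a droplet of size $n$, divided by the probability that $i\notin A$. By (6), it is at most $p_n/(1-p_1)\le2p_n$. The first three derivatives of $g_X$ are $O(n)$. Hence the terms with $n\ge2$, and their first three derivatives, contribute at most
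$$C\sum_{n=2}^Nn^3p_n\exp\big((1+1/B)D\delta_Nn\big).$$

For $n\le N$ we have $D\delta_Nn\le\lambda\tau n^\alpha$, and $(1+1/B)\lambda<1$. By the definition of $\tau$, dominated convergence applies. As $N\to\infty$, the sum tends to $\sum_{n\ge2}n^3p_n\le\kappa z$. It is therefore at most $2\kappa z$ for $N\ge N_0$.

Thus (9) equals $1+ze^{-u}+O(\kappa z)$, with three derivatives. It does not vanish, and its logarithm satisfies (8). ∎

### 2.5 Legendre transform with a cut-off

Let $\Lambda$ be a cube, $N\ge N_0$ and $v\in[N-1,N]$. The function $\Pi_{\Lambda,v}$ is an average of functions $\ell$, so it also satisfies (8). Its derivative in $v$ is a sum over connected sets:
$$\partial_v\Pi_{\Lambda,v}=\frac1{|\Lambda|}\sum_{X\subset\Lambda,\ |X|=N}t_Xe^{g_X},\qquad t_X=e^{-B|\partial X|}\,\mathbb P_{\Lambda,v}(A\cap\bar X=\emptyset). \tag{12}$$
Here $g_X$ again has the form (10), now with all sites of $\bar X\cap\Lambda$ removed, and it satisfies (11).

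**Total weight of the droplets of size $N$.** Let $\mu_{\Lambda,N}$ be the positive measure $|\Lambda|^{-1}t_X\,dv$ on the pairs $(v,X)$. The product $\theta_v(N)t_X$ is the probability under $\mathbb P_{\Lambda,v}$ that $X$ is a droplet. By (6), $|\Lambda|^{-1}\sum_Xt_X\le p_N/\theta_v(N)$. Counting connected sets gives the second bound $e^{CN}$. Use the first bound where $\theta_v(N)>e^{-(C+1)N}$ and the second elsewhere. This shows that the total mass of $\mu_{\Lambda,N}$ is at most
$$M_N:=e^{-N}+CNp_N. \tag{13}$$

In the other direction, (6) gives $t_X\ge\mathbb P(X\text{ is a droplet})$. With Lemma 1(c),
$$\liminf_{\Lambda}\ \mu_{\Lambda,N}(X\text{ is compact})\ge\frac{p_N-p_{N+1}-e^{-N}}N. \tag{14}$$

Put $\rho_{\Lambda,v}=-\partial_u\Pi_{\Lambda,v}(0,0)$. Since $|\partial_ug_X|\le2|X|$, removing the cut-off changes this density by at most $\sum_{n\ge N}2nM_n$. Without the cut-off, the density tends to $\rho_*$ as $\Lambda$ grows. For $N\ge N_0$, and $\Lambda$ large enough depending on $N$, we thus have
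$$|\ln(\rho_{\Lambda,v}/\rho_*)|\le N^{-2}. \tag{15}$$

**The source at fixed density.** The next lemma solves the equation of state for complex couplings.

**Lemma 3.** *Let $\zeta\in\mathcal D_N$. Let $\rho$ be complex, and suppose that $\eta=\ln(\rho_{\Lambda,v}/\rho)$ satisfies $|\eta|\le c\min(1,s)$. Then $-\partial_u\Pi_{\Lambda,v}(u,\zeta)=\rho$ has a unique solution in*
$$U_\zeta=\big\{u:\ |u|\le\tfrac12,\ |\operatorname{Re}u|+(\operatorname{Im}u)^2\le J_{\min}s/8\big\}.$$
*The solution is holomorphic in $(\zeta,\rho)$ and real at real points. It satisfies $|u|\le C\kappa+|\eta|$, and its first two derivatives in $\zeta$ are $O(\kappa)$. At $\zeta=0$ it satisfies $|u|\le2|\eta|$.*

*Proof.* The equation is $u=\Phi(u,\zeta)+\eta$, where
$$\Phi(u,\zeta)=\ln\frac{e^u\,\partial_u\Pi_{\Lambda,v}(u,\zeta)}{\partial_u\Pi_{\Lambda,v}(0,0)}.$$
By (8), $\Phi$ and its first two derivatives are $O(\kappa)$. Also $\Phi(0,0)=0$. By (7),
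$$|\operatorname{Re}\Phi|+2(\operatorname{Im}\Phi)^2\le C\kappa Bs .$$
For small $c$ and large $B$, the map $\Phi+\eta$ is therefore a contraction of the convex set $U_\zeta$ into its interior. The remaining claims follow from uniqueness and the implicit function theorem. ∎

Take $\rho=\rho_*$. By (15) and $s\ge\delta_N/B$, the lemma applies on all of $\mathcal D_N$. Denote the solution by $u_{\Lambda,v}(\zeta)$, and define at this value of $u$
$$G_{\Lambda,v}=-u\rho_*-\Pi_{\Lambda,v},\qquad Y_{\Lambda,v}=\frac1{\partial_u^2\Pi_{\Lambda,v}}=\frac{1+O(\kappa)}z .$$
Note that $Y=-\partial u/\partial\rho$. Differentiation in $v$ gives
$$\frac{dG}{dv}=-\partial_v\Pi,\qquad \frac{du}{dv}=-Y\,\partial_u\partial_v\Pi,\qquad \frac{dY}{dv}=-Y^2\Big(\partial_u^2\partial_v\Pi+\partial_u^3\Pi\,\frac{du}{dv}\Big).$$
Insert (12) and integrate. For $N>N_0$ we obtain the decomposition on which both bounds rest:
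$$
\begin{aligned}
-(G_{\Lambda,N}-G_{\Lambda,N-1})&=\int e^{g(\zeta)}\,d\mu_{\Lambda,N},\\
u_{\Lambda,N}-u_{\Lambda,N-1}&=\frac Nz\int a(\zeta)\,e^{g(\zeta)}\,d\mu_{\Lambda,N},\\
|Y_{\Lambda,N}-Y_{\Lambda,N-1}|&\le C_BN^2\int|e^{g(\zeta)}|\,d\mu_{\Lambda,N}.
\end{aligned} \tag{16}
$$
Here $g(\zeta)=g_X(u_{\Lambda,v}(\zeta),\zeta)$ and $a=-zY\partial_ug_X/N$. Both functions are holomorphic on $\mathcal D_N$ and real on the real axis. By (10), (15) and Lemma 3,
$$a=1+O(\kappa),\qquad|g(0)|\le1,\qquad g'=e(X)+O(\kappa N),\qquad g''=O(\kappa N). \tag{17}$$

By Montel's theorem and a diagonal argument, there is a sequence of cubes along which $G_{\Lambda,N}$, $u_{\Lambda,N}$ and $Y_{\Lambda,N}$ converge locally uniformly on $\mathcal D_N$ for every $N\ge N_0$. Call the limits $G_N$, $u_N$ and $Y_N$. Estimates for Taylor coefficients that are uniform in $\Lambda$ pass to these limits.

### 2.6 Proof of convergence

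Let $h$ stand for $G$, $u$ or $Y$. On the circle $|\zeta+B|=B+r$ with $0\le r<\delta_N$, we have
$$t:=r-\operatorname{Re}\zeta\ge\frac{(\operatorname{Im}\zeta)^2}{4B}.$$
Expanding $g$ at $\operatorname{Re}\zeta$ and using (17) gives
$$\operatorname{Re}g\le1+DNr-J_{\min}Nt+C\kappa N(r+Bt)\le1+D_+Nr,\qquad D_+=D+C\kappa .$$

Put $n_k=(1-1/B)\,k/(BD_+)$. Then $(1+r/B)^{-k}\le e^{-D_+rn_k}$. Fix $0<\tau'<\tau$, and allow $C_B$ to depend on $\tau'$. Cauchy's estimate, (13) and (16) yield
$$\big|[h_N-h_{N-1}]_k\big|\le C_BN^{-2}\exp\big(-\tau'N^\alpha-D_+r(n_k-N)\big).$$

If $N\ge n_k$, take $r=0$. If $N<n_k$, let $r\uparrow\delta_N$. In the second case $D_+\delta_N\ge\alpha\tau'N^{\alpha-1}$, and concavity gives
$$N^\alpha+\alpha N^{\alpha-1}(n_k-N)\ge n_k^\alpha .$$
In both cases the exponent is at most $-\tau'n_k^\alpha$. The coefficients of $h_{N_0}$ decay geometrically, because this function is holomorphic on a disc of radius greater than $B$ around $-B$. Therefore
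$$\big|[h_{N_0}]_k\big|+\sum_{N>N_0}\big|[h_N-h_{N-1}]_k\big|\le C_B\,e^{-\tau'n_k^\alpha}. \tag{18}$$

It follows that $h_N$ converges uniformly on $|\zeta+B|\le B$ to a function $h_\infty$, whose power series converges absolutely on that closed disc. Appendix 4.2 shows that, for $-2B<\zeta<0$, we have $G_\infty=G$ and $u_\infty$ is a maximizer in (4). By continuity, $G_\infty=G$ also at the two endpoints.

Letting $\tau'\uparrow\tau$ in (18) and using (5) proves the left inequality in (2). Finally, $|u_N(0)|\le2N^{-2}$ gives $u_\infty(0)=0$, that is,
$$\sum_k\gamma_k'(m_*)\,\epsilon_*^k=0. \tag{19}$$

### 2.7 Proof of the lower bound

We must exclude cancellations between droplets of different sizes and shapes. Following the strategy of Isakov [12], we consider high derivatives at the coexistence point, here along the curve of constant magnetization.

Let $h=-G$ or $h=u$. By (18), the following sums may be rearranged:
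$$b_l:=B^{-l}\sum_kk(k-1)\cdots(k-l+1)\,[h_\infty]_k=h_{N_0}^{(l)}(0)+\sum_{N>N_0}(h_N-h_{N-1})^{(l)}(0). \tag{20}$$
By (16), each increment is a limit of positive superpositions of functions $\phi=ae^g$, where $a=1$ in the case $h=-G$. Put $\sigma=g'(0)$. Call a pair $(v,X)$ *regular* for $l$ if $l\le(1-1/B)\sigma\delta_N$. Appendix 4.3 proves the following estimates.

**Lemma 4.** *Let $l\ge1$. A regular pair satisfies*
$$\phi^{(l)}(0)\ge\tfrac16\big((1-1/B)\sigma\big)^l>0 .$$
*Every other pair satisfies*
$$|\phi^{(l)}(0)|\le6\,l!\,\delta_N^{-l}\exp\big((1+C/B)\min(l,DN\delta_N)\big).$$

Define
$$L_l=D\,(l/\tau)^{1/\alpha},\qquad H(y)=y^{1/\alpha}e^{-y}.$$
The function $H$ has its unique maximum on $(0,\infty)$ at $y=1/\alpha$.

**Pairs that are not regular.** Put $y=\tau N^\alpha/l$. Then
$$DN\delta_N=\lambda ly,\qquad \frac l{\delta_N}=L_l\,\frac{y^{1/\alpha}}{\lambda y}.$$
By (13), $NM_N\le C_BN^{-2}e^{-(1-1/B)ly}$. By Lemma 4 and Stirling's formula, the pairs of size $N$ that are not regular contribute to (20) at most
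$$C_B\sqrt l\,N^{-2}\big(L_l\,e^{C/B}\,\Psi(y)\big)^l$$
in absolute value, where
$$\Psi(y)=\frac{y^{1/\alpha}}{\lambda y}\exp\big(\min(1,\lambda y)-1-(1-1/B)y\big).$$

For $y<1/\lambda$, the logarithmic derivative of $\Psi$ is at least $\lambda/\alpha-1>0$. For $y>1/\lambda$, it is at most $\lambda-1+1/B<0$, because $1/\alpha-1\le1$. So $\Psi$ is largest at $y=1/\lambda$. Summing over $N$, these pairs contribute at most
$$C_B\sqrt l\,\big(L_l\,e^{C/B}H(1/\lambda)\big)^l. \tag{21}$$
The term $h_{N_0}^{(l)}(0)$ is bounded by $C_B^{\,l}\,l!$. It is negligible compared with (21), since $1/\alpha>1$.

**Regular pairs.** All of these contribute positively, so we may keep any subset of them. Since $p_n\to0$, we have $\omega[p_n-p_{n+1}]=\tau$. Choose $N\to\infty$ along a sequence with
$$p_N-p_{N+1}=e^{-(\tau+o(1))N^\alpha},$$
and put $l=\lfloor\alpha\tau N^\alpha\rfloor$.

A compact set of size $N$ has $\sigma\ge(1-C/B)DN$. Hence $\sigma\delta_N\ge(1-C/B)\lambda\tau N^\alpha$, and the pair is regular because $\lambda>\alpha$. By (14) and Lemma 4, these pairs contribute at least
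$$e^{-(\tau+o(1))N^\alpha}\big((1-C/B)DN\big)^l\ge\big(L_l\,e^{-C/B}H(1/\alpha)\big)^l \tag{22}$$
for large $N$, with a larger constant on the right.

The ratio $H(1/\alpha)/H(1/\lambda)$ exceeds $1$ and depends only on $d$. For large $B$, (22) therefore dominates (21). For infinitely many $l$ we obtain
$$b_l\ge\tfrac12\big(L_l\,e^{-C/B}H(1/\alpha)\big)^l. \tag{23}$$

**Conclusion.** Suppose that $|[h_\infty]_k|\le e^{-\omega'k^\alpha}$ for some $\omega'>0$ and all large $k$. The first expression in (20), estimated by its largest term, gives
$$|b_l|\le\Big(B^{-1}(l/\omega')^{1/\alpha}H(1/\alpha)\,(1+o(1))\Big)^l .$$
Comparison with (23) forces $\omega'\le e^{C/B}\tau(BD)^{-\alpha}$. This is the right inequality in (2).

In particular the coefficients do not decay geometrically, so the radius of convergence is exactly $\epsilon_*$. Together with Lemma 1(b), this proves parts 1 and 2 of the theorem.

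### 2.8 Stationary points of the truncated effective action

The series diverges for $m$ slightly below $m_*$, so part 3 needs a separate argument. Put
$$E_K(m)=\sum_{k\le K}\gamma_k'(m)\,\epsilon_*^k .$$

For $K\ge2$, consider the complex domain
$$|\zeta+B|<B(1-1/K),\qquad|\rho-\rho_*|<c_B/K .$$
There $s\ge B/K$. Lemma 3 therefore applies for all large $N$ and $\Lambda$, and gives holomorphic solutions bounded by $1/2$. By Appendix 4.2, every limit of these solutions is the analytic continuation of $2\partial_m\gamma+D\zeta$. This has two consequences.

First, differentiating in $\rho$ gives $\gamma_k''(m_*)\epsilon_*^k=[Y_\infty]_k/4$. By (18),
$$E_K'(m_*)\to Y_\infty(0)/4>0 .$$

Second, Cauchy's estimate in $\zeta$ gives $|\gamma_k'(m)|\epsilon_*^k\le C_B$ for $k\le K$ and complex $m$ with $|m-m_*|<c_B/K$. Hence $|E_K|\le C_BK$ on this disc, and $|E_K''|\le C_BK^3$ on the disc of half the radius.

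It follows that $E_K'=Y_\infty(0)/4+o(1)$ uniformly for $|m-m_*|\le K^{-4}$. By (18) and (19), $E_K(m_*)=o(K^{-4})$. So $E_K$ has exactly one zero $m_K$ in this interval, it is increasing there, and
$$m_K-m_*=\frac{4+o(1)}{Y_\infty(0)}\sum_{k>K}\gamma_k'(m_*)\,\epsilon_*^k .$$

A sequence with $0<\omega<\infty$ has the same $\omega$ as its sequence of tail sums. One inequality follows by summation, and the other by writing each term as the difference of two tails. This proves part 3. ∎

### 2.9 Application to the square lattice

For the nearest-neighbour model in $d=2$, the diagrams of [1] give
$$\gamma(m,\epsilon)=\gamma_0(m)-2m^2\epsilon-(1-m^2)^2\epsilon^2-\tfrac43m^2(1-m^2)^2\epsilon^3+\cdots .$$
The spontaneous magnetization is $m_*=(1-\sinh^{-4}2\epsilon_*)^{1/8}$ [16]. For all $m$ close enough to $\pm1$, the radius of convergence of this series is therefore
$$R(m)=\tfrac12\operatorname{arsinh}\big((1-m^8)^{-1/4}\big).$$
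This formula is exact, although the sum of the series describes the model in a non-zero field, for which no closed form is known.

At a large coupling $\epsilon_*$, the self-consistency equation of order $K$ has a solution with
$$\limsup_{K\to\infty}\frac{\ln|m_K-m_*|}{\sqrt K}=-\sqrt{8\epsilon_*}\,\big(1+O(1/\epsilon_*)\big).$$
The number of correct digits that can be guaranteed at all large orders thus grows like $\sqrt K$, and no faster.

## 3 Discussion

For the ferromagnets of Section 2.1 at a fixed low temperature, and for $|m|\ge m_*(\epsilon_0)$, the diagrammatic series of [1] behaves as follows:

- For $|m|>m_*$, it converges geometrically to the exact effective action.
- For $|m|=m_*$, it still converges to the exact value, but only at the stretched-exponential rate (2).
- For $|m|<m_*$, it diverges. Summing the diagrams therefore does not define a metastable branch, although each high-order truncation is smooth across $m_*$.

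Two ideas in the proof are borrowed. The induction on ratios of partition functions is Dobrushin's [15]. The ordering of droplets by size and the saddle-point evaluation of their derivatives come from Isakov [12, 13]. A link between cluster-size distributions and essential singularities also appears, for percolation, in the work of Kunz and Souillard [17].

The proofs in [12, 13] use contour expansions, which require strong coupling. The disc needed here also contains weak, imaginary and antiferromagnetic couplings. Lemma 2 covers all of them by comparing each complex droplet weight with a probability at the single real point of coexistence.

The result has three limitations. The threshold $\epsilon_0$ is not explicit, and we do not know whether the radius equals the coexistence coupling for every $m$. The lower bound is proved for infinitely many orders, and the rate is determined only up to a factor $1+O(1/\epsilon_*)$. Finally, the lower bound concerns truncations of the series, and does not exclude faster convergence after a resummation that mixes different orders.

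## 4 Appendix

### 4.1 Probability of large droplets

We prove Lemma 1. Let $\mathcal F$ be the family of finite connected sets $F\ni0$ with connected complement. The bonds leaving such a set form a minimal cutset between $0$ and infinity.

In a Cayley graph of a finitely presented one-ended group, the number of such cutsets with $t$ bonds is at most $C^t$ [18, 19]. This applies to our graph on $\mathbb Z^d$, $d\ge2$. Hence $\sum_{F\in\mathcal F}e^{-C|\partial F|}\le1$ for a suitable $C$.

Flipping the spins in $F$ shows that the probability that every bond leaving $F$ joins opposite spins is at most $e^{-B|\partial F|}$.

**Upper bounds.** In a finite cube with plus boundary condition, fill the holes of the droplet at the origin. This produces a set $F\in\mathcal F$ all of whose boundary bonds join opposite spins. Passing to infinite volume,
$$p_n\le\sum_{F\in\mathcal F,\ |F|\ge n}e^{-B|\partial F|}\le e^{-(B-C)I(n)},\qquad I(n)=\min_{|F|\ge n}|\partial F| .$$
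The edge-isoperimetric inequality on $\mathbb Z^d$ gives $I(n)\ge2dJ_{\min}n^\alpha$.

We also have
$$|\partial F|=\sum_rJ(r)\,\#\{i\in F:\ i+r\notin F\},$$
and each count is at least one. If $|F|\ge2$, then $F$ meets at least two lines parallel to some coordinate axis. Two of the counts are then at least two, so $I(n)\ge D+2J_{\min}$ for $n\ge2$. Consequently
$$\sum_{n\ge2}n^3p_n\le e^{-(B-C-1)(D+2J_{\min})}\sum_{n\ge2}n^3e^{-I(n)}\le C\kappa^2z\le\kappa z .$$
The set $F=\{0\}$ contributes $z$, so $p_1\le\sum_{F\in\mathcal F}e^{-B|\partial F|}\le2z$. This proves (a), and also $\tau\ge2dJ_{\min}(B-C)$.

**Lower bound.** Let $Q$ be a cube of side $L$. Let $T$ be a shell on both sides of its surface, of fixed thickness greater than the range of $J$ on each side. Let $E$ be the event that the spins are minus on $T\cap Q$ and plus on $T\setminus Q$. Flipping all spins in $Q$ and using the FKG inequality gives
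$$\mathbb P(E)=e^{-B|\partial Q|}\,\mathbb P(x=+1\text{ on }T)\ge e^{-B|\partial Q|}\,2^{-|T|}.$$

On $E$, let $X$ be the droplet that contains $T\cap Q$. Suppose that $i\in Q\setminus X$. The component of $i$ in $Q\setminus X$ lies in $Q\setminus T$ and has connected complement. All its boundary bonds join opposite spins. By the flipping bound, $\mathbb P(i\notin X\mid E)\le2z$.

By Markov's inequality, $|X|\ge(1-4z)L^d$ with conditional probability at least $1/2$. Placing the origin in $T\cap Q$ gives
$$p_n\ge\tfrac12\exp\big(-B|\partial Q|-CL^{d-1}\big),\qquad n=\lceil(1-4z)L^d\rceil .$$
Thus $\tau<\infty$. In the nearest-neighbour model $|\partial Q|=2dL^{d-1}$, which completes (b).

Part (c) holds because there are at most $e^{Cn}$ connected sets of size $n$ that contain the origin. ∎

### 4.2 Identification of the limit

Define $\Omega_\infty$ by putting $\delta_N=0$ in the definition of $\Omega_N$. It is contained in every $\Omega_N$. Apply (11) with fixed $v$ and $X$ on these domains, and let their index tend to infinity. This gives $g_X\le0$ at the real points of $\Omega_\infty$. At such points, (12) and (13) imply
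$$0\le\Pi_\Lambda-\Pi_{\Lambda,N}\le\sum_{n>N}M_n,$$
uniformly in $\Lambda$.

Fix a real $\zeta\in(-2B,0)$, and a real $\rho$ for which Lemma 3 applies when $N$ and $\Lambda$ are large. The solution $u_{\Lambda,N}$ maximizes the concave function $-u\rho-\Pi_{\Lambda,N}(u,\zeta)$ over all real $u$.

For large $N$ we have $s<2|\zeta|$, so $(u_{\Lambda,N},\zeta)\in\Omega_\infty$. Also $\Pi_{\Lambda,N}\le\Pi_\Lambda$ at every real point. Suppressing $\zeta$, we obtain for every real $u$
$$
\begin{aligned}
-u\rho-\Pi_\Lambda(u)&\le-u_{\Lambda,N}\rho-\Pi_{\Lambda,N}(u_{\Lambda,N})\\
&\le-u_{\Lambda,N}\rho-\Pi_\Lambda(u_{\Lambda,N})+\sum_{n>N}M_n .
\end{aligned}
$$

Let first $\Lambda$ and then $N$ tend to infinity. The functions $\Pi_\Lambda$ are $1$-Lipschitz in $u$, so they converge locally uniformly. The middle expression therefore tends to $\sup_u(-u\rho-\Pi(u,\zeta))$, and every limit of $u_{\Lambda,N}$ is a maximizer.

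Near $\epsilon=0$ the maximizer is unique and equals $2\partial_m\gamma+D\zeta$. This identifies the holomorphic limits in Sections 2.6 and 2.8, and hence their Taylor coefficients. ∎

### 4.3 Derivatives of the contribution of one droplet

We prove Lemma 4. By (17), on the disc $|\zeta|<\delta_N$ we have
$$g'=\sigma\,(1+O(\kappa)),\qquad J_{\min}N/2\le\sigma\le(1+C\kappa)DN .$$
Thus $|\phi|\le6\exp((1+C\kappa)\sigma\delta_N)$ on this disc. A pair that is not regular also satisfies $\sigma\delta_N<l/(1-1/B)$. Cauchy's estimate gives the second claim of the lemma.

For a regular pair, the intermediate value theorem gives $r\in(0,\delta_N)$ with $rg'(r)=l$. For $|\psi|\le\pi$, Taylor's formula yields
$$g(re^{i\psi})=g(r)+l(e^{i\psi}-1)+\mathcal E(\psi),\qquad|\mathcal E(\psi)|\le C\kappa Nr^2\psi^2\le C\kappa l\psi^2 .$$
By Cauchy's formula, $\phi^{(l)}(0)=l!\,r^{-l}e^{g(r)}\,\mathcal I$, where
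$$\mathcal I=\frac1{2\pi}\int_{-\pi}^{\pi}a(re^{i\psi})\,e^{\mathcal E(\psi)}\exp\big(l(e^{i\psi}-1-i\psi)\big)\,d\psi .$$
This integral is real. If $ae^{\mathcal E}$ is replaced by $1$, it becomes
$$\mathcal I_0=\frac{l^le^{-l}}{l!}\ge\frac1{e\sqrt l}.$$

The replacement is controlled by the bounds
$$|ae^{\mathcal E}-1|\le C\kappa(1+l\psi^2)\,e^{C\kappa l\psi^2},\qquad\big|e^{l(e^{i\psi}-1)}\big|\le e^{-2l\psi^2/\pi^2}.$$
They give $|\mathcal I-\mathcal I_0|\le C\kappa/\sqrt l\le\mathcal I_0/2$. Therefore
$$\phi^{(l)}(0)\ge\tfrac12\,g'(r)^l\,e^{g(r)-rg'(r)}\ge\frac1{2e}\,\sigma^le^{-C\kappa l}\ge\tfrac16\big((1-1/B)\sigma\big)^l .$$
This is the first claim. ∎
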